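# Sparsity, curvature and precision in linear bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse losses lower the regret of the multi-armed bandit, and curvature lowers the regret of the linear bandit on $\ell_p^n$ balls with $p\le2$. We ask what the two give together, and find that the answer depends on the number $b$ of bits to which the feedback is accurate. Let $p\in[1,2]$, $1/p+1/q=1$, and let $b$ be at least a constant multiple of $\log(2nT)$. For $s$-sparse losses with arbitrary supports we show that the minimax regret is, up to logarithmic factors,
$$\sqrt{sT}+\sqrt{sT/b}\,\cdot\min\big\{n,\ nb/s,\ \sqrt{bT/s}\big\}^{1/q}.$$
On a high-dimensional Euclidean ball, inverse polynomial errors in the feedback therefore force regret $s^{1/4}T^{3/4}$, and about $T/s$ bits are needed to reach $\sqrt{sT}$. On the simplex, logarithmically many bits give regret $\tilde O(\sqrt{sT})$ with no additive term in $n$.

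## 1 Introduction

We study bandit linear optimization on a compact set $\mathcal K\subset\mathbb R^n$ with sparse losses and feedback of finite precision. Before the game, an adversary fixes vectors $\ell_1,\dots,\ell_T$ such that $|\ell_t\cdot x|\le1$ on $\mathcal K$ and $\|\ell_t\|_0\le s$. The supports may change freely with $t$. In round $t$ the player chooses $a_t\in\mathcal K$, possibly at random, and observes
$$y_t=\ell_t\cdot a_t+\nu_t(a_t),\qquad |\nu_t|\le2^{-b}.$$
The error functions $\nu_t$ are also fixed by the adversary. Rounding to $b$ binary places is one example. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\ell_t\cdot a_t-\min_{x\in\mathcal K}\sum_{t=1}^T\ell_t\cdot x.$$
Our question comes from putting two theorems of Bubeck, Cohen and Li [BCL18] next to an observation of Shamir.

**Sparse losses, [KP16, BCL18].** For the multi-armed bandit, [BCL18] answered a question of Kwon and Perchet with the bound $O(\sqrt{sT\log n}+n\log T)$. A term of order $\min(n,T)$ is unavoidable there, since the player may have to search for a single rewarding arm. Work on sparse *linear* bandits, such as [CM12, DWD23], assumes one fixed sparse parameter. In our setting the cumulative loss can be dense.

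**Curved action sets, [BCK12, BCL18].** On the $\ell_p^n$ ball with $p\in(1,2]$, regret $\tilde O(\sqrt{nT})$ is achievable. See [KRdP21] for other curved sets and [JBIC26] for a Euclidean lower bound. We know of no published improvement for sparse losses with changing supports.

**Precision, [Sha15].** Shamir noted that when the losses come from a known finite set, exact bandit feedback on a convex set can reveal the whole loss vector through its digits. He also showed that additive noise of constant size raises the regret on the Euclidean ball to order $n\sqrt T$. Sparse real vectors form a continuum, so the first argument does not apply to them. It does suggest that their regret might depend on $b$.

We determine this dependence for all $p\in[1,2]$. The main phenomenon is that a player can encode the *identity* of a coordinate in the order of magnitude of its weight, while the adversary can jam this code by varying the order of magnitude of the losses. Both our strategy and our lower bound are organized by these magnitudes.

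### 1.1 Main results

Throughout, $n,s,T,b$ are known positive integers with $s\le\min(n,T)$. We put $q=p/(p-1)$, $L=\lceil\log_2(2nT)\rceil$, and
$$m_*=\min\Big\{n,\ \frac{nb}s,\ \sqrt{\frac{bT}s}\Big\},\qquad \mathcal R=\sqrt{sT}\,\Big(1+\frac{m_*^{1/q}}{\sqrt b}\Big).$$
On the $\ell_p^n$ ball the admissible losses are those with $\|\ell_t\|_q\le1$ and $\|\ell_t\|_0\le s$.

**Theorem 1.** *Let $p\in(1,2]$ and $b\ge10L$. There is a strategy on the unit ball of $\ell_p^n$ with $R_T\le CL^C\,\mathcal R$, where $C$ depends only on $p$.*

The strategy is *starved* in the sense of [BCL18]: it uses feedback only when it plays from one fixed distribution. The case $p=1$ needs a different strategy.

**Theorem 2.** *Let $b\ge L$. On the simplex and on the unit ball of $\ell_1^n$ there are strategies with $R_T\le C\sqrt{sT\,L\log(2n)}$, for a numerical constant $C$.*

Thus the additive $n\log T$ of [BCL18] disappears once the player may split a play among several arms, although she still observes a single number.

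**Theorem 3.** *Let $p\in[1,2]$ and $b\ge10L$. For every strategy on the unit ball of $\ell_p^n$ there is an adversary for which $R_T\ge c\,\mathcal R/\log(2n)$, where $c>0$ depends only on $p$. This remains true if the feedback is the loss rounded to $b$ binary places.*

So $\mathcal R$ is the minimax rate up to logarithmic factors. Ignoring those factors, we note three consequences.

- With $b=\Theta(L)$, that is, inverse polynomial errors, the regret is $\sqrt{sT}\min\{n/s,\sqrt{T/s}\}^{1/q}$. In high dimension the exponent of $T$ is $1-\frac1{2p}$, which moves from $1/2$ at $p=1$ to $3/4$ at $p=2$.
- For $n\ge T$, regret $\sqrt{sT}$ is achievable exactly when $b\ge(T/s)^{p-1}$.
- On the Euclidean ball the regret is
$$\sqrt{sT}+\min\big\{\sqrt{nT},\ \sqrt{nTs/b},\ T^{3/4}(s/b)^{1/4}\big\}.$$
When $T\ge n^2$, sparsity is of no use until $b$ exceeds $s$.

We do not treat $p>2$, and we have not optimized the logarithms.

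### 1.2 Notation

The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line. We write $A\lesssim B$ for $A\le CL^CB$. Coordinates of a vector are written $x(i)$. Other symbols are local to each section.

## 2 Reminders

**Exponential weights** [ACFS02]. Let $x_t(i)\propto\exp(-\eta\sum_{t'<t}\tilde\ell_{t'}(i))$. The usual proof, with $e^{-w}\le1-w+w^2e^{|w|}$, gives for all real loss vectors and all $j$
$$\sum_t\tilde\ell_t\cdot(x_t-e_j)\le\frac{\log n}\eta+\eta\sum_{t,i}x_t(i)\,\tilde\ell_t(i)^2e^{\eta|\tilde\ell_t(i)|}.\tag{1}$$

**Unimodality.** A law on $\mathbb R$ is *symmetric unimodal* if it is a mixture of uniform laws on intervals $[-u,u]$, $u\ge0$. This class is closed under convolution (Wintner's theorem, see [DJ88]). If $N$ has such a law, then for $x\in\mathbb R$, $u>0$ and $K\ge1$,
$$\mathbb P(|N+x|\le u)\le\mathbb P(|N|\le u),\qquad\mathbb P(|N|\le Ku)\le K\,\mathbb P(|N|\le u).\tag{2}$$
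When $N$ has a density, we take it even and nonincreasing on $\mathbb R_+$.

## 3 Sparse losses on $\ell_p^n$ balls

In this section $p\in(1,2]$. We may assume $b\le10LT$, since at that value we already have $\mathcal R\le2\sqrt{sT}$, and smaller errors only restrict the adversary.

### 3.1 Obstacles and intuition

A random set of density about $1/s$ often contains exactly one nonzero entry of the loss, as in $\ell_0$-sampling for data streams [JST11]. If the weights on this set are spread over $b$ dyadic scales, the size of the feedback says something about which coordinate was hit. Two difficulties remain.

First, collisions bias the estimate. The bias is a polynomial in the density of the set, so we remove it by Richardson extrapolation to density zero.

Second, a small entry with a large weight looks like a large entry with a small weight. An estimate of the entries of size about $h$ therefore has variance about $h^2s/b$ on *every* coordinate. This noise must be thresholded away, at a level proportional to $h$. We keep a separate cumulative estimate for each $h$, and build a potential that ignores level $h$ of a coordinate as long as both that estimate and the action's coordinate are small.

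### 3.2 Two lemmas

Let $h_*=2^{-\lceil(\log_2s)/q\rceil}$ and $\mathcal H=\{1,\frac12,\dots,h_*\}$, so that $|\mathcal H|\le L$. Put
$$t_h(z)=\operatorname{sign}(z)\min\{|z|,(2h-|z|)_+\},\qquad f_{h_*}=t_{h_*},\qquad f_h=t_h-t_{h/2}\quad(h>h_*).$$
Then $\sum_hf_h(z)=z$ on $[-1,1]$. Each $f_h$ is $2$-Lipschitz, satisfies $|f_h(z)|\le\min(|z|,h)$, and vanishes for $|z|\ge2h$. For $h>h_*$ it also vanishes for $|z|\le h/2$. Since $s\le h_*^{-q}$, every admissible loss satisfies
$$\sum_i|f_h(\ell(i))|\le2^{q-1}h^{1-q}\qquad(h\in\mathcal H).\tag{3}$$

**Lemma 1.** *For each $h\in\mathcal H$ there are a random action of mean zero in the $\ell_1^n$ ball, called the $h$-probe, and an estimator $\hat f_h\in\mathbb R^n$ based on its feedback, such that for every admissible loss $\ell$, every error function and every $i$,*
$$|\mathbb E\hat f_h(i)-f_h(\ell(i))|\lesssim\frac1{nT},\qquad|\hat f_h(i)|\le512L^3sh,\qquad\mathbb E\hat f_h(i)^2\lesssim s\,\ell(i)^2+V_h,$$
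*where $V_h=\min\{h^2s/b,\ h^{2-q}\}$.*

**Lemma 2.** *Let $\varepsilon\in(0,1]$, $\tau_h=\varepsilon h^{q-1}$ and $\lambda_h=\tau_h^{p-1}/(8q)=\varepsilon^{p-1}h/(8q)$. There are a $C^1$ function $F:\mathbb R^{\mathcal H}\to\mathbb R_+$ with $F(0)=0$ and a continuous function $x:\mathbb R^{\mathcal H}\to\mathbb R$ with the following properties, where $\chi(z)=z\cdot\nabla F(z)-F(z)$.*

*(a) For each $u\in\mathbb R$ there are numbers $u_h$ with $|u_h-u|\le\tau_h$ such that $F(z)\ge\sum_hu_hz_h-|u|^p/p$ for all $z$.*

*(b) $|\partial_hF(z)-x(z)|\le17\tau_h$ and $\chi(z)\ge|x(z)|^p/p$.*

*(c) If $|v|\le\lambda_h/(48L)$, then*
$$F(z+ve_h)-F(z)-v\,\partial_hF(z)\le CLv^2\Big(\min\big\{\chi(z)^{1-2/q},\ \chi(z)/\lambda_h^2\big\}+\frac1n\Big).$$

For $q=2$ we read $\chi^0=1$. We first deduce the theorem and then prove the lemmas.

### 3.3 Proof of Theorem 1

Let $\varepsilon=500qL^3\mathcal R/T$ and $\rho=\varepsilon T$. We show that $R_T\lesssim\varepsilon T$. This is trivial if $\varepsilon>1$, so assume $\varepsilon\le1$.

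**The strategy.** The state is $\theta=(\theta_i)_{i\le n}$ with $\theta_i\in\mathbb R^{\mathcal H}$, initially zero. Define
$$\Psi(\theta)=\min_{\Lambda>0}\Big\{\Lambda\sum_iF(\theta_i/\Lambda)+\frac\Lambda p-\rho\log\frac\Lambda\rho\Big\}.$$
With one level and $F(z)=|z|^q/q$, this would be, up to scaling and an additive constant, the conjugate of the barrier $-\log(1-\|x\|_p^p)$ of [BCL18].

The minimum is attained because $F\ge0$. Let $\Lambda$ be the smallest minimizer, and set
$$z_i=\theta_i/\Lambda,\qquad\bar x(i)=x(z_i),\qquad\chi_i=\chi(z_i),\qquad d=\rho/\Lambda.$$
Stationarity in $\Lambda$ reads
$$\sum_i\chi_i=\frac1p-d.\tag{4}$$
By (b), $d\le1/p<1$ and $\|\bar x\|_p^p\le1-pd\le(1-d)^p$. We can therefore sample in the manner of [BCK12]:

- With probability $1-d$, play $\bar x/(1-d)$ and leave $\theta$ unchanged.
- With probability $d$, draw $h$ uniformly from $\mathcal H$, play the $h$-probe, and subtract $|\mathcal H|\hat f_h(i)/d$ from $\theta_{i,h}$ for every $i$.

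The mean action is $\bar x$. For fixed $T$ all these variables are bounded.

**Step 1: linear terms.** Suppose $\|u\|_p\le1$ and $|u_{i,h}-u(i)|\le17\tau_h$ for all $i,h$. By (3), the bias bound in Lemma 1 and $\varepsilon\ge1/T$,
$$\Big|\sum_{i,h}u_{i,h}\,\mathbb E\hat f_h(i)-\ell\cdot u\Big|\lesssim\sum_h\tau_hh^{1-q}+\frac1T\lesssim\varepsilon.\tag{5}$$

**Step 2: one round.** We bound the potential at the new state $\theta'$ by keeping the old $\Lambda$. An $h$-probe then moves $z_{i,h}$ by $v_i=-|\mathcal H|\hat f_h(i)/\rho$. Since $\varepsilon^p\ge\varepsilon^2\ge(500q)^2L^6s/T$,
$$|v_i|\le\frac{512L^4sh}{\varepsilon T}\le\frac{\lambda_h}{48L},$$
so (c) applies. Using $d\Lambda=\rho$ we get, conditionally on the past,
$$\mathbb E\Psi(\theta')-\Psi(\theta)\le-\sum_{i,h}\partial_hF(z_i)\,\mathbb E\hat f_h(i)+\frac{CL^2}\rho\sum_hS_h,$$
where
$$S_h=\sum_i\mathbb E\hat f_h(i)^2\Big(\min\{\chi_i^{1-2/q},\chi_i/\lambda_h^2\}+\frac1n\Big).$$
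By (4) and Hölder's inequality, $\sum_i\chi_i^{1-2/q}\ell(i)^2\le1$ and $\sum_i\chi_i^{1-2/q}\le n^{2/q}$. Also $V_h\le s$. Hence
$$S_h\lesssim s+V_h\min\{n^{2/q},\lambda_h^{-2}\}.$$

We claim that the last term is at most $C(s/b)m_*^{2/q}$. We have $V_h\le s/b$, and also
$$V_h\le(h^2s/b)^{1-2/q}(h^{2-q})^{2/q}=(s/b)^{1-2/q}.$$
These two bounds settle the cases $m_*=n$ and $m_*=nb/s$. If $m_*=\sqrt{bT/s}$, then $\varepsilon\ge m_*^{-1/p}$, and so
$$V_h\lambda_h^{-2}\le C(s/b)\,\varepsilon^{2-2p}\le C(s/b)\,m_*^{2/q}.$$
This proves the claim, which gives $S_h\lesssim\mathcal R^2/T\le\varepsilon\rho$. Together with (b) and (5), we obtain
$$\mathbb E\Psi(\theta')-\Psi(\theta)+\ell\cdot\bar x\lesssim\varepsilon.\tag{6}$$

**Step 3: the comparator.** Let $\|u^*\|_p\le1$ and $u=(1-\varepsilon)u^*$, so that $1-\|u\|_p^p\ge\varepsilon$. Applying (a) to each $u(i)$ gives deterministic numbers $u_{i,h}$ with
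$$\Psi(\theta)\ge\sum_{i,h}u_{i,h}\theta_{i,h}+\min_{\Lambda>0}\Big\{\frac{\varepsilon\Lambda}p-\rho\log\frac\Lambda\rho\Big\}\ge\sum_{i,h}u_{i,h}\theta_{i,h}-\rho\log\frac p\varepsilon.$$
By (5), the expected final potential is thus at least $-\sum_t\ell_t\cdot u^*-CL^C\varepsilon T$. On the other hand $\Psi(0)\le\rho$. Summing (6) over the rounds gives $R_T\lesssim\varepsilon T$. ∎

### 3.4 Proof of Lemma 1

Let $r=4L$ and $\beta=2^{-r}$. For $1\le j\le r$ put
$$u_j=\frac{j^2}{4sr^2},\qquad c_j=\prod_{l\le r,\ l\ne j}\frac{l^2}{l^2-j^2}=\frac{2(-1)^{j-1}(r!)^2}{(r-j)!\,(r+j)!}.$$
Then $|c_j|\le2$, and Lagrange interpolation gives $\sum_jc_jP(u_j)=P(0)$ for every polynomial $P$ of degree less than $r$.

Take $B=\lfloor b/2\rfloor$ if $V_h=h^2s/b$, and $B=1$ otherwise. Draw $j$ uniformly from $[r]$, and form $A\subset[n]$ by including each coordinate independently with probability $u_j$. Independently, draw i.i.d. weights $\alpha_i$ uniformly from $\{\pm1,\pm2^{-1},\dots,\pm2^{1-B}\}$. The probe and the estimator are
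$$a(i)=\frac{\alpha_i}n\mathbf 1\{i\in A\},\qquad\hat f_h(i)=\frac{rc_j}{u_j}\,\mathbf 1\{i\in A\}\,f_h\Big(\frac{ny}{\alpha_i}\Big),$$
where $y$ is the feedback. Clearly $|\hat f_h(i)|\le8r^3sh=512L^3sh$.

For $i\in A$, the argument of $f_h$ equals
$$\ell(i)+w,\qquad\text{where }w=\alpha_i^{-1}\sum_{l\in A\setminus\{i\}}\alpha_l\,\ell(l),$$
up to an error of at most $n2^{B-b}\le\beta$.

**Step 1: bias.** Let $S=\operatorname{supp}(\ell)\setminus\{i\}$. Let $g(E)$ be the mean of $f_h(\ell(i)+w)$ given $A\cap S=E$. The mean at inclusion probability $u$ is the polynomial
$$P(u)=\sum_{D\subset S}u^{|D|}\sum_{E\subset D}(-1)^{|D\setminus E|}g(E),\qquad P(0)=f_h(\ell(i)).$$
As $|g|\le1$, the coefficient of $u^k$ is at most $(2s)^k$ in absolute value. For $u\le1/(4s)$, the terms of degree at least $r$ therefore contribute at most $2\beta$. Hence $|\sum_jc_jP(u_j)-P(0)|\le4r\beta$. By the Lipschitz bound, $\mathbb E\hat f_h(i)$ is within $4r\beta$ of $\sum_jc_jP(u_j)$. The bias is at most $8r\beta\lesssim1/(nT)$.

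**Step 2: variance.** Since $\sum_jrc_j^2/u_j\le27r^3s$,
$$\mathbb E\hat f_h(i)^2\lesssim s\max_j\mathbb E\big[f_h(\ell(i)+w)^2\mid j\big]+s\beta^2.$$
The last term is harmless, because $s\beta^2\le1/T$ and $V_h\ge1/(4b)\ge1/(40LT)$. If $|\ell(i)|\ge h/4$, then $f_h^2\le16\ell(i)^2$ and we are done.

So assume $|\ell(i)|<h/4$. Then
$$f_h(\ell(i)+w)^2\le2\ell(i)^2+2w^2\mathbf 1\{|w|\le3h\}.$$
Given everything except $\alpha_i$, the variable $|w|$ is uniform on $B$ terms of a geometric progression of ratio $2$. Thus $\mathbb E\,w^2\mathbf 1\{|w|\le3h\}\le12h^2/B$. This proves the claim when $B=\lfloor b/2\rfloor$. It also proves it when $B=1$ and $h=h_*$, since $sh_*^2\le h_*^{2-q}$.

Finally let $B=1$ and $h>h_*$. Now $f_h(\ell(i)+w)\ne0$ requires $|w|\ge h/4$. For this, either $|A\cap S|\ge r$, or $A$ contains one of the at most $(4r/h)^q$ coordinates with $|\ell(l)|\ge h/(4r)$. The probability is at most $4^{-r}+(4r/h)^q/(4s)$. Multiplying by $sh^2$ gives a term $\lesssim h^{2-q}$. ∎

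### 3.5 Proof of Lemma 2

Fix an odd $C^2$ function $\kappa$ with $\kappa(u)=u$ for $|u|\le\frac12$, $\kappa'(u)=0$ for $|u|\ge1$, $0\le\kappa'\le1$ and $|\kappa''|\le4$. Then $|\kappa|\le1$ and $|\kappa(u)-u\kappa'(u)|\le1$.

Let $Q=3L$. Let $\psi$ be the even function with $\psi(0)=0$ and $\psi'(u)=16\min\{(4u)^{Q-1},1\}$ for $u\ge0$. Direct integration gives
$$\psi(u)\ge|u-\kappa(u)|,\qquad u\psi'(u)-\psi(u)\ge2\min\{|4u|^Q,1\}.\tag{7}$$
Define
$$G_h(x,\zeta)=x\zeta+\tau_h\lambda_h\Big[\psi\Big(\frac\zeta{\lambda_h}\Big)-\kappa\Big(\frac x{\tau_h}\Big)\kappa\Big(\frac\zeta{\lambda_h}\Big)\Big],\qquad F(z)=\max_{x\in\mathbb R}\Big\{\sum_hG_h(x,z_h)-\frac{|x|^p}p\Big\}.$$
The product $x\zeta$ cancels exactly when $|x|\le\tau_h/2$ and $|\zeta|\le\lambda_h/2$. Clearly $F\ge0$ and $F(0)=0$.

**Step 1: the maximizer is unique.** In the variable $w=\operatorname{sign}(x)|x|^{p-1}$, the stationarity equation is
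$$w=\sum_h\big[z_h-\lambda_h\kappa'(x/\tau_h)\kappa(z_h/\lambda_h)\big].$$
Consecutive $\tau_h$ differ by a factor $2^{q-1}\ge2$, so $\kappa''(x/\tau_h)\neq0$ for at most one $h$, and then $|x|<\tau_h$. Since $dx/dw=(q-1)|x|^{2-p}$, the derivative of the right side in $w$ has absolute value at most $4(q-1)\lambda_h\tau_h^{1-p}\le\frac12$. Its derivative in $z_h$ lies in $[0,1]$.

Hence there is a unique solution $w(z)$, and it is $2$-Lipschitz in each $z_h$. Let $x(z)$ be the corresponding maximizer. By the envelope theorem $F$ is $C^1$, with
$$\partial_hF(z)=x-\tau_h\kappa(x/\tau_h)\kappa'(z_h/\lambda_h)+\tau_h\psi'(z_h/\lambda_h),\qquad x=x(z).\tag{8}$$

**Step 2: (a) and (b).** The first inequality in (7) gives $G_h(u,\zeta)\ge(u-\tau_h\kappa(u/\tau_h))\zeta$, which proves (a). The first half of (b) follows from (8). For the second half, write
$$\chi=\frac{|x|^p}p+\sum_h\big(z_h\partial_\zeta G_h-G_h\big).$$
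The function $\kappa(u)-u\kappa'(u)$ vanishes for $|u|\le\frac12$ and is bounded by $1$. Also $\tau_h=(8q\lambda_h)^{q-1}\ge\lambda_h^{q-1}$ and $|x|^p=|w|^q$. So the second inequality in (7) yields
$$\chi(z)\ge\frac{|w(z)|^q}p+\sum_h\lambda_h^q\min\{|4z_h/\lambda_h|^Q,1\}.\tag{9}$$

**Step 3: (c).** Drop the index $h$ from $\tau_h$ and $\lambda_h$. For $|t|\le|v|\le\lambda/(16Q)$, let $x_t,w_t$ be the values at $z+te_h$, and let $u_t=(z_h+t)/\lambda$. By (8), the map $t\mapsto\partial_hF(z+te_h)$ is Lipschitz. Almost everywhere its derivative is at most
$$2q|w_t|^{q-2}\big(1-\kappa'(x_t/\tau)\kappa'(u_t)\big)+C\lambda^{q-2}\big(|\kappa''(u_t)|+\psi''(u_t)\big).\tag{10}$$
It suffices to bound (10) by $CQ(\min\{\chi^{1-2/q},\chi/\lambda^2\}+1/n)$, where $\chi=\chi(z)$.

Suppose first that $|w_0|\ge\lambda$ or $|u_0|\ge\frac14$, and put $M=\max(|w_0|,\lambda)$. Then $\chi\ge M^q/2$ by (9), and $|w_t|\le2M$. So (10) is at most $CQM^{q-2}$, which is enough.

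Otherwise $|u_t|\le\frac12$ and $|w_t|\le2\lambda\le(\tau/2)^{p-1}$, so that $|x_t|\le\tau/2$. Only the $\psi''$ term of (10) survives, and it is at most $CQ\lambda^{q-2}|4u_t|^{Q-2}$. There are two cases.

- If $|u_0|\le\frac18$, this is at most $CQ(3/4)^Q\le CQ/n$.
- If $|u_0|>\frac18$, then $|u_t|\le(1+\frac1{2Q})|u_0|$. The term is then at most $CQ\lambda^{q-2}\pi$, where $\pi=|4u_0|^Q\le1$. By (9), $\chi\ge\lambda^q\pi$, and so $\lambda^{q-2}\pi\le\min\{\chi^{1-2/q},\chi/\lambda^2\}$. ∎

## 4 Sparse losses on the simplex

Section 3.1 of [BCL18] explains why forced exploration fails for sparse losses: each of the $n$ arms needs probability about $\eta$. With fractional plays we can instead force the exploration of $O(L)$ *groups* of arms, and test a fraction $1/(2s)$ of a group at once.

### 4.1 Proof of Theorem 2

The $\ell_1^n$ ball reduces to the simplex in dimension $2n$, with the $2s$-sparse losses $(\ell_t,-\ell_t)$. So it suffices to treat the simplex with $n\ge2$ and errors at most $1/(nT)$. Let
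$$J=\lceil\log_2(nT)\rceil,\qquad\eta=\sqrt{\log(n)/(sJT)},\qquad\gamma=4\eta s.$$
We may assume $(J+1)\gamma\le\frac12$, as otherwise the claimed bound is trivial.

**The strategy.** Let $x$ be the current exponential weights. For $1\le j\le J$, let $S_j$ be the set of $i$ such that the $j$-th binary digit of $x(i)$ is $1$, and let $P_j=2^{-j}|S_j|$. Put $S_0=[n]$ and $P_0=1-\sum_{j\ge1}P_j\le1/T$. Let $j(i)$ be the first $j\ge1$ with $i\in S_j$, or $0$ if there is none. Then
$$\sum_{i:\,j(i)=j}x(i)\le2P_j\qquad(0\le j\le J).\tag{11}$$

Among the $J'\le J+1$ indices with $S_j\neq\emptyset$, choose $j$ with probability $P_j'=(1-J'\gamma)P_j+\gamma$. Draw a uniform subset $A\subset S_j$ of size $k=\lceil|S_j|/(2s)\rceil$, play $\mathbf 1_A/k$, and observe $y$. The mean action is within $2J'\gamma+2/T$ of $x$ in $\ell_1$.

Put $\pi=k/|S_j|\ge1/(2s)$ and $\pi'=(k-1)/(|S_j|-1)$, with $\pi'=0$ if $k=1$. Note that $\pi'\le\min\{\pi,1/(2s)\}$. The estimator is
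$$\tilde\ell(i)=\mathbf 1\{j(i)=j\}\,\frac{(\mathbf 1\{i\in A\}-\pi')\,ky}{P_j'\,\pi(1-\pi')}.$$

**Step 1: bias.** For $i,l\in S_j$, the mean of $(\mathbf 1\{i\in A\}-\pi')\mathbf 1\{l\in A\}$ given $j$ is $\pi(1-\pi')\mathbf 1\{l=i\}$. So the only bias comes from the error in $y$, and it is at most $4/T$.

**Step 2: variance.** Let $N=|A\cap\operatorname{supp}\ell|$. Then $|ky|\le N+1$, and $\eta|\tilde\ell(i)|\le N+1$ by the choice of $\gamma$.

Given $j$ and $i\in A$, a set $D\not\ni i$ is contained in $A$ with probability at most $\pi'^{|D|}$. Expanding $8^N=(1+7)^N$ gives
$$\mathbb E[8^N\mid j,\,i\in A]\le8(1+7\pi')^s\le C.$$
If $\pi'>0$ then $\pi\le1/s$, and in the same way $\mathbb E[8^N\mid j]\le C$. Now use $(\mathbf 1\{i\in A\}-\pi')^2\le\mathbf 1\{i\in A\}+\pi'^2$ and $(N+1)^2e^{N+1}\le C8^N$ to get
$$\mathbb E\,\tilde\ell(i)^2e^{\eta|\tilde\ell(i)|}\le Cs/P'_{j(i)}.$$
By (11) and $P_j'\ge P_j/2$, the average of this bound under $x$ is at most $CsJ$. Inequality (1) then gives $R_T\le\log(n)/\eta+C\eta sJT+C$, which is the claimed bound. ∎

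## 5 Lower bounds

We use i.i.d. losses, so we may assume that the player is deterministic. Each loss is a signal plus a jamming term. The main jammer consists of decoys: uninformative copies of the signal, scaled down by factors spread over all $b$ scales.

### 5.1 Reduction to one round

Split $km\le n$ coordinates into $k$ blocks of size $m$. Let $h=k^{-1/q}/3$, $\varepsilon\le\frac12$ and $\xi\in\{-1,0,1\}^{km}$. Draw a set $I$ containing one uniform coordinate from each block, and independent signs $\sigma_i$ with means $\varepsilon\xi(i)$. Put $X=h\sum_{i\in I}\sigma_ie_i$, so that $\|X\|_q=\frac13$. The loss is
$$\ell=UX+\Xi,$$
where $U$ is $0$ with probability $\frac12$ and uniform on $[0,1]$ otherwise. The jammer $\Xi$ has mean zero, and the error function is a random constant $\nu$. The variables $U,X,\Xi,\nu$ are independent, and only $X$ depends on $\xi$. Thus $\mathbb E\ell=\varepsilon h\xi/(4m)$.

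Fix an action $a$, and write $Z=a\cdot X$ and $N=a\cdot\Xi+\nu$. If $Z\equiv0$ the round carries no information. Otherwise, in our constructions, $N$ has a symmetric unimodal density $g$. Put
$$W(y\mid z)=\int_0^1g(y-uz)\,du,\qquad\Gamma(a,\xi)=\int\frac{\mathbb E\,W(y\mid Z)^2}{g(y)+\mathbb E\,W(y\mid Z)}\,dy.$$
The feedback has density $\frac12(g+\mathbb EW)$. The next lemma combines Assouad's method with Bessel's inequality, as Acharya, Canonne, Sun and Tyagi do for information-constrained estimation [ACST20].

**Lemma 3.** *Suppose that $\Gamma(a,\xi)\le\Gamma$ for all $a,\xi$, and that $\varepsilon^2\le km^2/(72T\Gamma)$. If $p>1$, or if $p=m=1$, then for some $\xi$ the expected regret is at least $c\,\varepsilon Tm^{-1/p}$.*

*Proof.* Let $p>1$, and take $\xi$ uniform in $\{\pm1\}^{km}$. Let $\xi^i$ be $\xi$ with coordinate $i$ flipped. The likelihood ratio of $X$ under $\xi^i$ against $\xi$ is $1+\phi_i\ge\frac13$, where
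$$\phi_i=-\frac{2\varepsilon\xi(i)\sigma_i}{1+\varepsilon\xi(i)\sigma_i}\,\mathbf 1\{i\in I\}.$$
Under $\xi$ the $\phi_i$ are orthogonal, and $\mathbb E\phi_i^2\le6\varepsilon^2/m$. Let $P_\xi$ be the law of the feedback for a fixed action. Using $\mathrm{KL}\le\chi^2$, then $P_{\xi^i}\ge P_\xi/3$, and then Bessel's inequality for each $y$, we get
$$\sum_i\mathrm{KL}(P_\xi\|P_{\xi^i})\le\frac32\int\frac{\sum_i(\mathbb E\,\phi_iW)^2}{g+\mathbb EW}\le\frac{9\varepsilon^2\Gamma}m.\tag{12}$$
By the chain rule and Pinsker's inequality, the total variation distance between the full histories under $\xi$ and $\xi^i$, averaged over $i$, is at most $\sqrt{9T\varepsilon^2\Gamma/(2km^2)}\le\frac14$.

Hence the posterior mean $\hat\xi$ of $\xi$ satisfies $\mathbb E\|\hat\xi\|_q^q\le\mathbb E\|\hat\xi\|_1\le km/4$. It follows that $\mathbb E\,\xi\cdot a_t\ge-(km/4)^{1/q}$ for every $t$. The best action achieves $-(km)^{1/q}$, so the regret is at least $(1-4^{-1/q})\,\varepsilon Tm^{-1/p}/12$.

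For $p=m=1$, take $\xi$ uniform in $\{\pm e_i\}$ and compare with $\xi=0$. For either sign, (12) holds with $\phi_i=\pm\varepsilon\sigma_i$, so the average total variation distance is again at most $\frac14$. Under the null law, $\xi\cdot a_t$ averages to zero. Thus $\mathbb E\,\xi\cdot a_t\ge-\frac12$, and the regret is at least $\varepsilon T/24$. ∎

To bound $\Gamma$ we split its numerator according to the pair $(y,Z)$. Any region of pairs contributes at most $\int\sup_zW(y\mid z)\,dy$, with the supremum taken over that region. Suppose that $g\le1/(2\delta)$, and call each interval $(u,2u]$ with $u\in\{\delta,2\delta,4\delta,\dots\}$ a *band*. Then:

- **(i)** The region $|y|>2|Z|$ contributes at most $2$, since $W\le g(y/2)$ there.
- **(ii)** The region $|y|\le2|Z|\le2\delta$ contributes at most $2$, since $W\le1/(2\delta)$.
- **(iii)** For each band, the region $|y|\le2|Z|$, $|Z|\in(u,2u]$ contributes at most $8$, since $W\le1/u$ there.

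### 5.2 Proof of Theorem 3

**The term $\sqrt{sT}$.** Take $k=s$, $m=1$, $\nu=0$, and $\Xi$ uniform on the cube $[-h,h]^s$ in the coordinates of the signal. These losses are admissible. With $\delta=h\max_{i\le s}|a(i)|$ we have $g\le1/(2\delta)$ and $|Z|\le s\delta$. By (i)–(iii) we may take $\Gamma=4+8\lceil\log_2s\rceil$. Lemma 3 gives
$$R_T\ge c\sqrt{sT/\log(2s)},\tag{13}$$
even with exact feedback. This settles $p=1$.

**The second term.** Let $p>1$ and $\delta=2^{-b}$, and take $\nu$ uniform on $[-\delta,\delta]$. Set
$$k=\lceil s/b\rceil,\qquad m=\big\lfloor\min\{n/k,\sqrt{bT/s}\}\big\rfloor\ge m_*/4.$$
If $s=1$, take $\Xi=0$. If $s\ge2$, then $k\le s/2$, and we put
$$M=\lfloor s/k\rfloor-1\ge\frac s{3k},\qquad D=\lceil b/M\rceil\le\frac{4bk}s,\qquad\Xi=\sum_{j=1}^MU_j\,2^{-d_j}X_j.$$
Here all variables are independent, and:

- $X_j$ has the law of $X$ under $\xi=0$;
- $d_j$ is uniform on $\{(j-1)D,\dots,jD-1\}$;
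- $U_j$ is $0$ with probability $\frac12$ and uniform on $[-1,1]$ otherwise.

The loss has at most $(M+1)k\le s$ nonzero entries, and $\|\ell\|_q\le\frac13(1+2)=1$.

**Lemma 4.** *For this construction, $\Gamma(a,\xi)\le C(bk/s)\log^2(2n)$ for all $a$, $\xi$ and $\varepsilon\le\frac12$.*

Given the lemma, we apply Lemma 3 with $\varepsilon=c\,m\sqrt{s/(bT)}/\log(2n)\le\frac12$ and obtain
$$R_T\ge c\,m^{1/q}\sqrt{sT/b}\,/\log(2n).$$
With (13), this proves the first assertion of the theorem.

**Rounded feedback.** Run the last construction with $2b$ in place of $b$, and give the player $y_t$ rounded to the grid $2^{-b}\mathbb Z$. This differs from the rounding of $\ell_t\cdot a_t$ only if $\ell_t\cdot a_t$ lies within $4^{-b}$ of a midpoint of the grid.

Conditionally, $\ell_t\cdot a_t$ is a linear combination of at most $s$ independent variables, each uniform on $[0,1]$ or $[-1,1]$. If every coefficient is at most $2^{-b}/(4s)$ in absolute value, the bad event cannot occur. Otherwise, conditioning further, $\ell_t\cdot a_t$ is uniform on an interval of length at least $2^{-b}/(4s)$, and the event has probability at most $18s2^{-b}$.

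So the regret changes by at most $36sT^22^{-b}\le1$. This loss is absorbed by (13), which holds for rounded feedback as well. ∎

### 5.3 Proof of Lemma 4

Since $|Z|\le1$, at most $b$ bands matter. For $s=1$ the claim thus follows from (i)–(iii), so let $s\ge2$. Put
$$A=h\max_{i\in I}|a(i)|,\qquad H(u)=\mathbb P(A\ge u),\qquad G(u)=\mathbb P(|N|\le u).$$
The function $H$ does not depend on $\xi$. It takes values in $\{0\}\cup[1/m,1]$, because each of the $km$ coordinates belongs to $I$ with probability $1/m$. We have $|Z|\le kA$. By symmetry of the signs, $\mathbb P(|a\cdot X_j|\ge u)\ge H(u)/2$.

**Step 1: the decoys put mass at every scale.** We show that for $u\ge\delta$,
$$g(2u)\ge\frac{G(u)H(6u)}{4800\,Du}.\tag{14}$$
Let $N_j=U_j2^{-d_j}a\cdot X_j$, which is symmetric unimodal. Let $\pi_j=\mathbb P(3u\le|N_j|\le6u)$ and $\Pi=\sum_j\pi_j$.

For each $z\in[6u,1]$ there is an integer $0\le d<b\le MD$ with $2^{-d}z\in[6u,12u)$. Exactly one $d_j$ can take this value, and it does so with probability $1/D$. Moreover $|U_j|2^{-d}z\in[3u,6u]$ with probability at least $\frac18$. Since the $a\cdot X_j$ have a common law,
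$$\Pi\ge\frac{H(6u)}{16D}.$$

Consider the events $E_j=\{3u\le|N_j|\le6u,\ |N-N_j|\le u\}$. By (2), and because each $N_j$ vanishes with probability at least $\frac12$,
$$\pi_jG(u)\le\mathbb P(E_j)\le2\pi_jG(u).$$
For the same reasons, when $j\ne l$,
$$\mathbb P(E_j\cap E_l)\le\pi_j\pi_l\,\mathbb P(|N-N_j-N_l|\le7u)\le4\pi_j\pi_lG(7u)\le28\,\pi_j\pi_lG(u).$$
The second moment inequality now gives
$$\mathbb P\Big(\bigcup_jE_j\Big)\ge\frac{\Pi\,G(u)}{2+28\Pi}\ge\frac{G(u)H(6u)}{480D}.$$
On this union $2u\le|N|\le7u$, an event of probability at most $10u\,g(2u)$. This proves (14).

**Step 2: few bands are exceptional.** Call a band $(u,2u]$ *exceptional* if $H(u/k)>2H(12u)$. Split the bands into $\lceil\log_2(12k)\rceil$ classes, in each of which the intervals $[u/k,12u]$ have disjoint interiors. Across each exceptional interval $H$ more than halves, and its nonzero values lie in $[1/m,1]$. So each class contains at most $1+\log_2m$ exceptional bands. By (iii), they contribute at most $C\log^2(2n)$ to $\Gamma$ in total.

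**Step 3: the other bands.** Suppose that $|Z|$ lies in a band $(u,2u]$ that is not exceptional, and that $|y|\le2|Z|$. By (2), $W(y\mid Z)\le G(|Z|)/|Z|$. Also $g(y)\ge g(2|Z|)$. Applying (14) at $|Z|$, and then using $A>u/k$, we get
$$\frac{W(y\mid Z)}{g(y)}\le\frac{4800D}{H(12u)}\le\frac{9600D}{H(u/k)}\le\frac{9600D}{H(A)}.$$
Since $W(\cdot\mid Z)$ is a density, these bands together contribute at most $9600D\,\mathbb E[1/H(A)]$. Finally, $H(A)\ge1/m$ almost surely and $\mathbb P(H(A)\le v)\le v$ for all $v>0$, so $\mathbb E[1/H(A)]\le1+\log m$.

Adding (i), (ii) and Steps 2 and 3 gives $\Gamma\le CD\log^2(2n)$, and $D\le4bk/s$. ∎
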